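# Short Proofs of the Prediction Bounds for Subset Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract:** We revisit the prediction bounds of Wang, Ding and Yang (2023) for regression on categorical predictors that are observed only through random subsets. We prove their risk bound in full, with a smaller constant, by counting how often each subset occurs. The only probability estimate needed is a binomial tail bound. We also give a short proof of their high-probability loss bound, with a better constant and exponent, under an explicit condition on the sample size. Some condition is necessary, since we show that the bound is false as printed. Ours holds automatically whenever the claimed confidence is at least 82%.

*Key words and phrases:* Jensen's inequality, least squares, prediction risk, subset privacy

## 1. Introduction

Under subset privacy (Wang and Ding, 2021), a respondent reports a random set that contains his or her true category. Wang, Ding and Yang (2023), hereafter WDY, introduced subset least squares for regression on such reports. Their main result is that, with $q$ parameters and $n$ observations, the prediction error is of order $q/n$. It has two forms: a high-probability bound on the loss given the reported sets (their Theorem 1), and a bound on the risk (their Theorem 2).

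Such bounds require control of the inverse of a random Gram matrix. A standard approach bounds its smallest eigenvalue by a matrix Chernoff inequality (Ahlswede and Winter, 2002; Tropp, 2012), as in Cohen, Davenport and Leviatan (2013). This puts a factor $q$ in front of the failure probability, which the bound of WDY does not have. A risk bound must also account for samples whose Gram matrix is nearly singular. Cohen, Davenport and Leviatan (2013) do so by truncating the estimator. Mourtada (2022) uses a small-ball condition, which discrete regressors do not satisfy in general.

In this paper, we use two simple observations instead. First, there are only finitely many subsets. If each occurs nearly as often as expected, the Gram matrix nearly dominates its mean, term by term. Finiteness also bounds the loss on all other samples. This proves the risk bound without any matrix concentration. Second, the loss is controlled by an *average* of reciprocal eigenvalues. Jensen's inequality compares this with an average of exponentials, whose expectation is bounded by the iteration of Ahlswede and Winter (2002). No factor $q$ appears in the resulting probability.

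We obtain Theorem 2 of WDY at full strength. Their Theorem 1 cannot be proved for all parameter values, as two counterexamples will show. We prove it as printed outside a range of low confidence levels. We also prove it for all parameter values once its failure probability is multiplied by a factor of at most $2e$.

We refer throughout to the accepted manuscript of WDY, SS-2021-0332. Its proofs are in a supplement that was not available to us. The reduction to a trace in Lemma 1 below is standard least squares algebra (see, e.g., Mourtada, 2022), and we claim no novelty for it.

## 2. Problem Formulation

### 2.1 Model

**Notation.** We write $[p]=\{1,\dots,p\}$, and $\mathbf 1_a\in\{0,1\}^p$ for the indicator vector of $a\subseteq[p]$. For symmetric matrices, $M\succeq M'$ means that $M-M'$ is positive semidefinite, and $\sigma_{\min}(M)$ is the smallest eigenvalue of $M$. Norms are Euclidean and logarithms are natural.

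The setting is that of WDY. The predictor $X\in[p]$ has a known distribution $w_j=pr(X=j)$, and
$$Y=f(X)+\epsilon,\qquad f(X)=\Gamma(X)^{\mathrm T}\beta,\qquad \beta\in\mathbb R^q .$$
The noise has mean zero and variance $\sigma^2>0$. We keep the convention of WDY that $p\ge4$, which is needed only in Corollary 1.

Let $P$ be the $p\times q$ matrix with rows $\Gamma(j)^{\mathrm T}$, let $\kappa$ be the condition number of $P^{\mathrm T}P$, and put $W=\mathrm{diag}(w_1,\dots,w_p)$ and $w(a)=\sum_{j\in a}w_j$.

### 2.2 Subset Generating Process

A conditional design is a family of weights $\mu_a\ge0$, indexed by the nonempty subsets of $[p]$, such that $\sum_{a\ni j}\mu_a=1$ for each $j$. Given $X=j$, a set $a\ni j$ is reported with probability $\mu_a$. Several predictors are handled by taking $[p]$ to be their product alphabet. The reported set $A$ satisfies
$$\pi_a:=pr(A=a)=\mu_a w(a),\qquad pr(X=j\mid A=a)=w_j/w(a)\quad(j\in a).$$
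The noise is independent of $(X,A)$, and we observe $n$ independent copies $(A_i,Y_i)$ of $(A,Y)$.

Let $\widetilde Q=\sum_a\mu_a\mathbf 1_a\mathbf 1_a^{\mathrm T}$. We take $\widetilde Q$ and $P^{\mathrm T}P$ to be invertible, since otherwise the bounds of WDY are not finite. In particular, $q\le p$.

## 3. Prediction Bounds

Define the regressor attached to a set $a$, and the Gram matrix, by
$$z_a=E\{\Gamma(X)\mid X\in a\}=\frac{P^{\mathrm T}W\mathbf 1_a}{w(a)},\qquad T=\sum_{i=1}^n z_{A_i}z_{A_i}^{\mathrm T}.$$
The subset least squares estimator is $\widehat\beta=T^{-1}\sum_i z_{A_i}Y_i$ if $T$ is invertible, and $\widehat\beta=0$ otherwise. With $\widehat f=\Gamma^{\mathrm T}\widehat\beta$ and a new predictor $X$, the conditional loss is
$$\ell_n=E[\{f(X)-\widehat f(X)\}^2\mid A_1,\dots,A_n],$$
and the prediction risk is $E(\ell_n)$. We work under the assumption of WDY.

**Assumption 1 (Boundedness)** *For some positive constants $K,L,C,\delta$, we have $\max_j|f(j)|\le K$ and $\max_jw_j\le C\min_jw_j$, and every set with $\mu_a>0$ satisfies $|a|\le L$ and $w(a)\ge\delta$.*

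To shorten the statements, put
$$v=\sigma^2+K^2,\qquad \rho=\frac{\sigma_{\min}(\widetilde Q)}{LC},\qquad R=\frac1{\rho\delta},\qquad r_n=\frac{qv}{n\rho}.$$
In this notation, Theorems 1 and 2 of WDY assert, respectively, that
$$pr\{\ell_n>\kappa C(1+2\tau)r_n\}\le\exp(-2n\tau^2/R^2)\qquad\text{for }0<\tau\le1/2, \tag{3.1}$$
$$E(\ell_n)\le3\kappa C\,r_n\qquad\text{for all sufficiently large }n. \tag{3.2}$$
The following results hold for every conditional design.

**Theorem 1** *Suppose that Assumption 1 holds, $0<\tau<1$, and*
$$n\tau(1-\tau)\ge R(2+\log q). \tag{3.3}$$
*Then*
$$pr\Big(\ell_n>\frac{r_n}{1-\tau}\Big)\le\exp\Big(-\frac{n\tau^2}{2R}\Big).$$

**Theorem 2** *Suppose that Assumption 1 holds, and let $c>1$. Then $E(\ell_n)\le c\,r_n$ for all sufficiently large $n$. In particular, since $\kappa C\ge1$, the bound (3.2) holds.*

**Corollary 1** *Suppose that Assumption 1 holds and $0<\tau\le1/2$. Let $c_p=(e^2p)^{2/p}$, which decreases from $c_4=2e$ to one as $p\to\infty$.*

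*(i) The bound (3.1) holds under (3.3), and (3.3) holds whenever the right side of (3.1) is at most $1/c_p$.*

*(ii) For every $n\ge1$, the bound (3.1) holds with its right side multiplied by $c_p$.*

Complete proofs are in the supplementary document below. Since $1/(2e)>0.18$, Corollary 1 gives (3.1) at every confidence level of 82% or more. Both theorems remove the factor $\kappa C$, so the bounds do not depend on how the model is parameterized. Theorem 1 also multiplies the exponent in (3.1) by $R/4\ge p/4$.

## 4. Counterexamples

We now show that (3.1) needs some restriction. Both examples use uniform $w$ and the uniform 2-card design of WDY, in which $\mu_a=1/(p-1)$ for every pair $a$. Thus $A$ is a uniformly random pair. The matrix $\widetilde Q$ has unit diagonal and off-diagonal entries $1/(p-1)$, so $\sigma_{\min}(\widetilde Q)=(p-2)/(p-1)$. We take $L=2$, $C=1$ and $\delta=2/p$. We call the event $\ell_n\le\kappa C(1+2\tau)r_n$ a *success*.

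**Example 1 (Small $\tau$)** Let $p=4$, $q=3$, $\beta=0$ and $\sigma=1$, and let the rows of $P$ be
$$(1,1,1),\quad(1,-1,-1),\quad(-1,1,-1),\quad(-1,-1,1).$$
Then $P^{\mathrm T}WP=I_3$, $\kappa=1$, $\rho=1/3$ and $R=6$. The six vectors $z_a$ are the coordinate vectors and their negatives. Hence $T=\mathrm{diag}(M_1,M_2,M_3)$, where $(M_1,M_2,M_3)$ is multinomial with equal cell probabilities.

Take $n=3k+1$. If all $M_j$ are positive, convexity and integrality give
$$\ell_n=\sum_{j=1}^3\frac1{M_j}\ge\frac2k+\frac1{k+1}=\frac9n\Big\{1+\frac2{(n-1)(n+2)}\Big\}>\frac9n\Big(1+\frac1{n^2}\Big).$$
Choose $K^2=2\tau=1/(4n^2)$, which is allowed because $f=0$. The threshold for success is $(9/n)\{1+1/(4n^2)\}^2$, which is below the last display. Success therefore requires some $M_j=0$, and has probability at most $3(2/3)^n$.

However, (3.1) claims a success probability of at least $1-\exp\{-1/(1152n^3)\}$. At $n=100$, the true probability is below $10^{-17}$ and the claimed one is above $10^{-10}$. This contradiction does not depend on how $\widehat\beta$ is defined when $T$ is singular.

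**Example 2 (Saturated model)** Let $P=I_p$, $f\equiv1$, $K=\sigma=1$, $\tau=1/2$ and $n=\lfloor(p\log p)/8\rfloor$, and let $p\to\infty$. Then $R\sim p$, and the threshold for success is $2r_n\le12p/n\to0$. Let $U$ count the categories that lie in none of the reported pairs. If $U>0$, then $T$ is singular and $\ell_n=1$. For large $p$, success therefore requires $U=0$.

We have $E(U)=p(1-2/p)^n\sim p^{3/4}$, and changing one pair changes $U$ by at most two. The bounded differences inequality (McDiarmid, 1989) then gives $pr\{U\le E(U)-t\}\le\exp\{-t^2/(2n)\}$ for $t>0$. Hence
$$pr(U=0)\le\exp[-\{4+o(1)\}\sqrt p/\log p].$$
The success probability claimed by (3.1) is asymptotic to $(\log p)/(16p)$, which is larger. Here (3.3) asks for about $4p\log p$ observations, so at $\tau=1/2$ its order cannot be improved in general.

## 5. Concluding remarks

The risk bound for subset least squares follows from one comparison of second moments and a count of the reported sets. The loss bound follows from the same comparison and Jensen's inequality applied to the spectrum of the Gram matrix.

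We have not treated the model selection result of WDY. Two questions about prediction also remain. One is the exact range of $(n,\tau)$ in which (3.1) holds. The other is whether the arguments stay as short when $w$ is estimated from the same sample.

## Supplementary Document

### S1. Reduction to a Trace

Let
$$G=E\{\Gamma(X)\Gamma(X)^{\mathrm T}\}=P^{\mathrm T}WP,\qquad \Sigma=E(z_Az_A^{\mathrm T})=\sum_a\pi_az_az_a^{\mathrm T}.$$
The matrix $G$ is positive definite, since $P$ has full column rank and every $w_j$ is positive.

**Lemma 1** *We have $\Sigma\succeq\rho G$. Moreover, $\ell_n\le v\,tr(GT^{-1})$ if $T$ is invertible, and $\ell_n\le K^2$ otherwise.*

*Proof.* Let $w_*=\min_jw_j$. Then $W^2\succeq w_*W$, and $w(a)\le LCw_*$ whenever $\mu_a>0$. Hence
$$\Sigma=P^{\mathrm T}W\Big\{\sum_a\frac{\mu_a}{w(a)}\mathbf 1_a\mathbf 1_a^{\mathrm T}\Big\}WP\succeq\frac{\sigma_{\min}(\widetilde Q)}{LCw_*}P^{\mathrm T}W^2P\succeq\rho G.$$

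Given the sets, the residuals $Y_i-z_{A_i}^{\mathrm T}\beta$ are independent, with mean zero and variance $\sigma^2+var\{f(X_i)\mid A_i\}\le v$. If $T$ is invertible, $\widehat\beta-\beta$ therefore has conditional mean zero and conditional covariance at most $T^{-1}(vT)T^{-1}=vT^{-1}$. Thus
$$\ell_n=E\{(\widehat\beta-\beta)^{\mathrm T}G(\widehat\beta-\beta)\mid A_1,\dots,A_n\}\le v\,tr(GT^{-1}).$$
If $T$ is singular, then $\widehat f=0$ and $\ell_n\le K^2$. $\square$

### S2. Proof of Theorem 1

We use one outside fact, the Golden–Thompson inequality (Golden, 1965; Thompson, 1965): $tr(e^{M+M'})\le tr(e^Me^{M'})$ for real symmetric matrices $M$ and $M'$.

**Normalization.** Put $u_i=\Sigma^{-1/2}z_{A_i}$, so that $E(u_iu_i^{\mathrm T})=I_q$. For $b\in\mathbb R^q$ and $\mu_a>0$,
$$(z_a^{\mathrm T}b)^2\le E[\{\Gamma(X)^{\mathrm T}b\}^2\mid X\in a]\le b^{\mathrm T}Gb/\delta\le R\,b^{\mathrm T}\Sigma b.$$
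Hence $\|u_i\|^2\le R$. Let $S_k=\sum_{i\le k}u_iu_i^{\mathrm T}$, so that $S_n=\Sigma^{-1/2}T\Sigma^{-1/2}$. When $S_n$ is invertible, Lemma 1 gives
$$\ell_n\le(v/\rho)\,tr(S_n^{-1}). \tag{S.1}$$

**An average of exponentials.** This step is the iteration of Ahlswede and Winter (2002). Let $\theta=\tau/R$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, and $(u_ku_k^{\mathrm T})^2\preceq R\,u_ku_k^{\mathrm T}$, we have
$$E(e^{-\theta u_ku_k^{\mathrm T}})\preceq(1-\theta+\theta^2R/2)I_q\preceq e^{-\theta(1-\tau/2)}I_q .$$
The Golden–Thompson inequality and independence give
$$E\,tr(e^{-\theta S_k})\le e^{-\theta(1-\tau/2)}\,E\,tr(e^{-\theta S_{k-1}}).$$
Starting from $S_0=0$, we obtain $E\{q^{-1}tr(e^{-\theta S_n})\}\le e^{-n\theta(1-\tau/2)}$.

Let $s_1,\dots,s_q$ be the eigenvalues of $S_n$, and put $y_j=e^{-\theta s_j}$ and $m=n\theta(1-\tau)$. By Markov's inequality,
$$\frac1q\sum_{j=1}^qy_j\le e^{-m} \tag{S.2}$$
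outside an event of probability at most $e^{-n\theta\tau/2}=\exp\{-n\tau^2/(2R)\}$.

**An average of reciprocals.** Suppose that (S.2) holds. Condition (3.3) says that $m\ge2+\log q$, so every $y_j$ is at most $qe^{-m}\le e^{-2}$. In particular, $S_n$ is invertible. The function $\phi(y)=1/\log(1/y)$ is increasing on $(0,e^{-2}]$. It is also concave there, since $\phi''(y)=(2-t)/(y^2t^3)$ with $t=\log(1/y)\ge2$. By Jensen's inequality,
$$\frac{tr(S_n^{-1})}{q\theta}=\frac1q\sum_{j=1}^q\phi(y_j)\le\phi(e^{-m})=\frac1{n\theta(1-\tau)}.$$
Together with (S.1), this gives $\ell_n\le r_n/(1-\tau)$. $\square$

### S3. Proof of Theorem 2

This proof does not use Theorem 1. Let $N_a$ be the number of indices $i$ with $A_i=a$, so that $T=\sum_aN_az_az_a^{\mathrm T}$.

The matrix $T_0=\sum_{a:N_a\ge1}z_az_a^{\mathrm T}$ has the same kernel as $T$, and $T\succeq T_0$. It ranges over a finite set that depends on neither $n$ nor the design. Let $B$ be the maximum of $K^2$ and the values $v\,tr(GT_0^{-1})$ over the invertible members of this set. By Lemma 1, $\ell_n\le B$ for every sample.

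Fix $\tau\in(0,1)$ with $1/(1-\tau)<c$. If $N_a\ge(1-\tau)n\pi_a$ for all $a$, then term by term
$$T\succeq(1-\tau)n\Sigma\succeq(1-\tau)n\rho G,$$
and Lemma 1 gives $\ell_n\le r_n/(1-\tau)$. Each $N_a$ is binomial with parameters $n$ and $\pi_a$, so $pr\{N_a<(1-\tau)n\pi_a\}\le e^{-2n\tau^2\pi_a^2}$ (Hoeffding, 1963). Therefore
$$E(\ell_n)\le\frac{r_n}{1-\tau}+B\sum_{a:\pi_a>0}e^{-2n\tau^2\pi_a^2}.$$
The last term is $o(1/n)$, while $r_n$ is a positive constant divided by $n$. Hence $E(\ell_n)\le c\,r_n$ for all sufficiently large $n$. $\square$

**Remark.** Using Theorem 1 with $\tau=1/2$ in place of the binomial bound gives $E(\ell_n)\le2r_n+Be^{-n/(8R)}$ for $n\ge4R(2+\log q)$. Since $r_n\ge v/n$, the sample size required in (3.2) can be chosen to depend on the design only through $R$.

### S4. Proof of Corollary 1

The diagonal entries of $\widetilde Q$ equal one, so $\sigma_{\min}(\widetilde Q)\le1$. Also, $\delta\le LC\min_jw_j\le LC/p$. Hence $R\ge p\ge4$.

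If (3.3) holds, Theorem 1 implies (3.1), because
$$\kappa C\ge1,\qquad \frac1{1-\tau}\le1+2\tau,\qquad \frac1{2R}\ge\frac2{R^2}.$$
If (3.3) fails, then
$$\frac{2n\tau^2}{R^2}<\frac{2\tau}{1-\tau}\cdot\frac{2+\log q}{R}\le\frac{2(2+\log p)}p=\log c_p ,$$
so the right side of (3.1) exceeds $1/c_p$. These two cases prove both (i) and (ii). $\square$
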